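# COMPUTING STATIONARY POINTS IN FIXED DIMENSION, WITHOUT FOLLOWING THE PATH

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and Abstract

Let $\mathcal X=\{x\ge 0: Ax\le a\}$ be a nonempty polyhedron in $R^n$, where $A$ has $m$ rows, and let $\beta(x)=Cx+c$. A point $x^*$ of $\mathcal X$ is *stationary* for $(\mathcal X,\beta)$ when $(x-x^*)\cdot\beta(x^*)\ge0$ throughout $\mathcal X$. Equivalently, $x^*$ is the $x$ part of a solution of

$$\mu=Cx+c+A^T\lambda,\qquad s=a-Ax,\qquad x,\lambda,\mu,s\ge0,\qquad x\cdot\mu=\lambda\cdot s=0.\tag{1}$$

We study this problem when $n$ is fixed and $m$ is large. We compute exactly a stationary point, or else a ray of the kind on which Lemke's algorithm terminates. The number of operations is of smaller order than the worst-case number of Lemke's pivots, or of vertices of $\mathcal X$, in two settings: for every $C$ when $n\ge4$ is even, and, with randomization, for symmetric $C$ and every $n\ge4$.

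To state the results, take an extreme point $x^0$ of $\mathcal X$. Let $L$ consist of $n$ independent rows of $\binom{I}{-A}$ whose constraints are tight at $x^0$. Choose $\tilde p>0$, and put $p=L^T\tilde p$ and $\beta_\theta=\beta+\theta p$. The theorem of Eaves [10] says that Lemke's algorithm traces, from $x^0$, a path of stationary points of the problems $(\mathcal X,\beta_\theta)$. This path has finitely many linear pieces, and it either reaches $\theta=0$ or goes to infinity in $x$.

Accordingly, define an *outcome* to be either

- a stationary point of $(\mathcal X,\beta)$, or
- a quadruple $(x,\theta,\bar x,\bar\theta)$, with $\bar x\ne0$ and $\theta,\bar\theta\ge0$, such that $x+t\bar x$ is stationary for $(\mathcal X,\beta_{\theta+t\bar\theta})$ for every $t\ge0$.

If $\mathcal X$ is bounded, only the first kind exists. We count arithmetic operations and comparisons at unit cost, and constants may depend on $n$.

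**Theorem 1:** Fix $n\ge2$. For arbitrary $(A,a,C,c)$, and any $x^0,L,\tilde p$ as above, a deterministic algorithm computes an outcome in
$$O\big(m\log m+m^{\lceil n/2\rceil-1}\big)$$
operations, and in $O(m)$ operations if $n=2$. ⊠

**Theorem 2:** Fix $n\ge4$ and $\delta>0$, and put $k=\lfloor n/2\rfloor$. If $C$ is symmetric, possibly indefinite, a randomized algorithm always computes an outcome, and its expected number of operations is
$$O\Big(m^{\frac{k+1}{2}-\frac1{2k+2}+\delta}\Big).\qquad ⊠$$

Neither theorem assumes monotonicity, boundedness or nondegeneracy. The bound of Theorem 1 also holds for finding a Nash equilibrium of an $n\times m$ bimatrix game (Section 4).

Eaves's path can have $\Omega(m^{\lfloor n/2\rfloor})$ pieces (Section 5). The best earlier worst-case bound that we know, for general $C$ or for symmetric indefinite $C$, is $O(m\log m+m^{\lfloor n/2\rfloor})$. It is obtained by listing the faces of $\mathcal X$ with Chazelle's algorithm [7] and examining each. Ignoring logarithms and $\delta$, the exponents of $m$ compare as follows.

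| $n$ | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|
| Pivots, or listing faces | 2 | 2 | 3 | 3 | 4 | 4 | 5 |
| Theorem 1, any $C$ | 1 | 2 | 2 | 3 | 3 | 4 | 4 |
| Theorem 2, symmetric $C$ | 4/3 | 4/3 | 15/8 | 15/8 | 12/5 | 12/5 | 35/12 |

In dimension four, the cost falls from quadratic to within a logarithm of the input size. For odd $n$ and nonsymmetric $C$, we only match the earlier bound. The outcome we find need not be the one at the end of Eaves's path.

Cao and Ferris [5] and Kim, Huber and Ferris [15] extended pivoting to general polyhedra and gave conditions on $C$ under which it finds a solution. Their methods also follow a path piece by piece. When $n$ is part of the input, the problem is PPAD-hard [9], and CLS-hard for symmetric $C$ [12]; see [4] for recent results on other feasible regions. For fixed $n$ and $C=0$, Megiddo [19] solved it in linear time by repeatedly discarding a fraction of the constraints.

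Discarding constraints requires knowing which side of a hyperplane contains a solution, and for general $C$ convexity does not tell us. We decide by counting, modulo 2, the crossings of the hyperplane by all the almost complementary paths and cycles together. This count takes place in dimension $n-1$. Bisection by a boundary parity or degree is known for fixed points on grids [14], [8]. The closest precedent is the ham-sandwich algorithm of Lo, Matoušek and Steiger [17], which also gains a dimension by combining parity with pruning.

Theorem 2 uses Aldous's idea [2] of sampling before descending. We sample faces without listing them by means of the argument in Seidel's proof of the asymptotic upper bound theorem [21]. In Section 4, the change of variables is Eaves's, and the bounding constraint is Mylander's device [20], as described in [10].

## 2. A Special Case

Here $x^0=0$, the polyhedron is bounded, and there is no degeneracy. For later use with games, we replace $A^T$ by an $n\times m$ matrix $D$. Put $N=n+m$, $w=(x,s)$ and $y=(\mu,\lambda)$, and consider

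$$\mu-Cx-D\lambda-\theta p=c,\qquad s+Ax=a,\qquad w,y,\theta\ge0,\qquad w\cdot y=0.\tag{2}$$

There are $N$ linear equations in $2N+1$ variables. We assume:

(a) $a>0$, $p>0$, and the last row of $A$ is positive.

(b) Either $D=A^T$ or every entry of $D$ is positive.

(c) The vector $(c,a)$ is not a linear combination of fewer than $N$ columns of the equations.

Assumption (c) says that a real solution of the equations, whatever its signs, has at most $N+1$ zero variables.

Call $i$ *tight* at $x$ if the $i$-th coordinate of $(x,a-Ax)$ is zero. Taking $\lambda=0$ and $\theta=0$ in (c) shows that no $x$ has more than $n$ tight indices. Hence $\mathcal X$ is a simple polytope, and the constraints tight at any of its points have independent gradients.

The assumptions survive the deletion of any row $j$ of $(A,a)$ except the last, together with column $j$ of $D$. For (c), note that a solution of the smaller equations extends to the larger ones with the additional zero $\lambda_j=0$.

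We use two published results, both for fixed dimension.

**(T1)** Let a polytope in $R^d$ be given by $r$ inequalities, at most $d$ of which are tight at any of its points. Its vertices and their tight inequalities can be listed in $O(r\log r+r^{\lfloor d/2\rfloor})$ operations, and in $O(r)$ if $d=1$. This is [7], with [19] used to find an interior point or detect emptiness.

**(T2)** Given $r$ hyperplanes in $R^n$, one can in $O(r)$ operations cover $R^n$ by $O(1)$ closed, full-dimensional, possibly unbounded simplices, such that the interior of each meets at most $r/2$ of the hyperplanes [6].

Write $H(r)$ for the bound in (T1) with $d=n-1$. Then $H(m)$ is the bound of Theorem 1.

For $S\subset\{1,\dots,N\}$, let $\ell_S$ be the set of real solutions of the equations with $w_i=0$ for $i\in S$ and $y_i=0$ for $i\notin S$. Its nonnegative part $E_S$, if nonempty, is called an *edge*. The solutions of (2) form the union of the edges. A solution with $N+1$ zeros is a *node*, and a node is *terminal* if $\theta=0$. When $D=A^T$, the terminal nodes are exactly the solutions of (1).

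The first lemma is the familiar structure behind Lemke's algorithm [16], [10].

**Lemma 1:** Each nonempty $\ell_S$ is a line. Each edge is a segment of positive length or a half-line, and its endpoints are the nodes that it contains. A terminal node lies on one edge, and every other node lies on two. Exactly one edge is a half-line, and $x=0$ along it.

**Proof:** The set $\ell_S$ is described by $N$ equations in the $N+1$ remaining variables. If they are consistent, their rank is $N$ by (c), so $\ell_S$ is a line. At most one remaining variable vanishes at any point of it. None vanishes identically, since some other variable is nonconstant and so vanishes somewhere. This proves the statement about endpoints.

A terminal node has exactly one zero in each pair $(w_i,y_i)$, which determines $S$. Any other node has exactly one pair with two zeros, which leaves two choices of $S$.

Consider a half-line, and denote its direction by bars. The direction is nonnegative and nonzero. As $\mathcal X$ is bounded, $\bar x=0$ and $\bar s=0$, so $\bar\mu=D\bar\lambda+\bar\theta p$. Complementarity gives
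$$0=x\cdot\bar\mu=\sum_j\bar\lambda_j\,(x\cdot D_{\cdot j})+\bar\theta\,(x\cdot p).$$
Suppose $x\ne0$. Then $x\cdot p>0$. If $\bar\lambda_j>0$, then $A_{j\cdot}x=a_j>0$, so $x\cdot D_{\cdot j}>0$ in both cases of (b). Thus $\bar\lambda=0$ and $\bar\theta=0$, and the direction is zero, a contradiction. Hence $x=0$, $s=a>0$ and $S=\{1,\dots,n\}$. This edge is indeed a half-line, since $\mu=c+\theta p>0$ for large $\theta$. ⊠

Say that a solution of (2) lies *over* a subset of $R^n$ if its $x$ part belongs to that subset.

**Lemma 2:** The total number of terminal nodes is odd. If $U\subset R^n$ is defined by $q\ge1$ linear inequalities, strict or weak, then the parity of the number of terminal nodes over $U$ can be computed in $O(q\,H(m+q))$ operations.

**Proof:** Write the inequalities as $g_l\cdot x\le t_l$ or $g_l\cdot x<t_l$, with $g_l\neq0$, for $l=1,\dots,q$. Put $t_l'=t_l+\eta^l$ for a weak inequality and $t'_l=t_l-\eta^l$ for a strict one. Let
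$$W=\{x: g_l\cdot x\le t_l'\text{ for all }l\},\qquad h_l=\{x:g_l\cdot x=t_l'\}.$$
For all sufficiently small $\eta>0$ the following hold.

(i) No node lies over any $h_l$, and a node lies over $U$ exactly when it lies over $W$.

(ii) No point of an edge lies over two of the $h_l$.

(iii) At most $n$ of the $N+q$ inequalities of $\mathcal X\cap W$ are tight at any of its points.

Statement (i) holds because there are finitely many nodes. For (ii), the pair $(g_l\cdot x,g_{l'}\cdot x)$ satisfies a nontrivial affine relation along each edge, and $(t'_l,t'_{l'})$ satisfies that relation for only finitely many $\eta$. For (iii), a dependence among $n+1$ tight gradients must involve some $g_l$, and so again imposes a nontrivial polynomial equation on $\eta$. Section 6 explains how to compute with such an $\eta$.

Define a *crossing* to be a solution of (2) over $W\cap h_l$ for some $l$. By (i), a crossing is interior to its edge, and $g_l\cdot x$ is not constant on that edge. By (ii), all other inequalities of $W$ are strict there. Thus an edge enters or leaves $W$ exactly at its crossings.

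It follows that, on a bounded edge, the number of crossings and the number of endpoints over $W$ have the same parity. The half-line has no crossing, and its single endpoint lies over the origin. Summing over all edges and using Lemma 1 gives

$$\#\{\text{terminal nodes over }U\}\equiv \mathbf 1[0\in U]+\#\{\text{crossings}\}\pmod 2.\tag{3}$$

The same argument with $U=R^n$ proves the first assertion.

It remains to count the crossings over $h_l$. By (iii), $Q_l=\mathcal X\cap W\cap h_l$ is empty or is a simple polytope of dimension $n-1$. List its vertices by (T1). For each vertex, let $T$ be its set of $n-1$ tight inequalities, not counting $h_l$. Record every pair $(S,T)$ in which $S\subset T$ contains only constraints of $\mathcal X$. There are $O(H(m+q))$ pairs, and a radix sort groups them by $S$ within the same bound.

For each recorded $S$, consider the square system in $(x,y_S,\theta)$

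$$w_i(x)=0\ \ (i\in S),\qquad g_l\cdot x=t_l',\qquad Cx+c+\theta p=\sum_{i\in S}y_iv_i,\tag{4}$$

where $v_1,\dots,v_N$ are the columns of $(I,-D)$. Its order is at most $2n$. Accept $S$ if (4) is nonsingular and its solution has $y_S\ge0$, $\theta\ge0$ and $x\in Q_l$.

Each accepted $S$ gives a crossing. Distinct sets give distinct crossings, because a crossing is not a node. Conversely, suppose $E_S$ has a crossing over $h_l$. The face $F_S$ of $Q_l$ on which $S$ is tight is nonempty, so it has a vertex and $S$ is recorded. System (4) describes the points of $\ell_S$ over $h_l$, of which there is exactly one. Hence $S$ is accepted.

The test $x\in Q_l$ does not require a scan of all the constraints. The solution of (4) lies in the affine hull of $F_S$, and every facet of $F_S$ contains a vertex. So $x\in Q_l$ exactly when $x$ satisfies the inequalities in $T$ for every recorded pair $(S,T)$. This costs $O(1)$ per pair. Repeating the count for each $l$ and applying (3) finishes the proof. ⊠

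**Lemma 3:** A terminal node can be found in $O(H(m))$ operations.

**Proof:** We maintain a set $J$ of rows of $A$, including the last, and a set $U$ defined by linear inequalities, such that:

- every row outside $J$ has positive slack throughout $U$;
- an odd number of terminal nodes lie over $U$.

By the first property, the terminal nodes over $U$ correspond one to one with those over $U$ for the system that retains only the rows in $J$. We may therefore apply Lemma 2 to this smaller system, for $U$ or any part of $U$ cut out by further inequalities. Initially $U=R^n$ and $J$ consists of all nonzero rows.

In each round, apply (T2) to the hyperplanes $A_{j\cdot}x=a_j$, $j\in J$. The facet hyperplanes of the resulting simplices partition $R^n$ into $O(1)$ relatively open convex cells of various dimensions. Each cell lies in one of the simplices. By Lemma 2, find a cell $\Delta$ with an odd number of terminal nodes over $U\cap\Delta$, and replace $U$ by $U\cap\Delta$.

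The cell $\Delta$ contains a point of $\mathcal X$. There are three kinds of rows in $J$.

1. If the hyperplane of a row misses $\Delta$, the row has positive slack on $\Delta$. Delete it, unless it is the last row.
2. At most $n$ of the hyperplanes contain $\Delta$.
3. Each remaining hyperplane has points of $\Delta$ strictly on both sides, and so meets the interior of the simplex containing $\Delta$. There are at most $|J|/2$ of these.

At most $|J|/2+n+1$ rows survive. After $i$ rounds, therefore, $|J|\le m2^{-i}+2n+2$, and $U$ is defined by $O(i)$ inequalities. After $\lceil\log_2m\rceil$ rounds, examine all sets $S$ for the remaining system and select a terminal node over $U$.

Since $H(r)/r$ is nondecreasing and $H$ has polynomial growth, the total cost is of order
$$\sum_{i=1}^{\lceil\log_2 m\rceil} i\,H(m2^{-i}+i)=O\Big(H(m)\sum_i i2^{-i}\Big)+(\log m)^{O(1)}=O(H(m)).\qquad ⊠$$

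## 3. The Symmetric Special Case

Keep (a) and (c), and let $D=A^T$, $C=C^T$ and $k=\lfloor n/2\rfloor\ge2$. Then $\beta$ is the gradient of $f(x)=\frac12x\cdot Cx+c\cdot x$, and the vector $v_i$ in (4) is the gradient of $w_i$.

A *query* either optimizes a linear function over the intersection of $\mathcal X$ with $O(1)$ further halfspaces, detecting emptiness, or lists the at most $n$ tight indices at a point of $\mathcal X$. We use the following.

**(T3)** For fixed $\delta>0$ and any $K$ with $m\le K\le m^k$, after $O(K^{1+\delta})$ operations of preprocessing, each query takes $O(m^{1+\delta}K^{-1/k})$ operations.

For optimization this is Matoušek's theorem [18]. For tight indices it is halfspace range reporting [1], applied to the points $A_{j\cdot}/a_j$ and the halfspace $\{u:u\cdot x\ge1\}$.

Put $V_S=\{d:v_i\cdot d=0\text{ for }i\in S\}$. Call $x\in\mathcal X$, with tight set $S$, a *candidate* if $C$ is positive definite on $V_S$ and $x$ minimizes $f$ on $x+V_S$. Every vertex is a candidate, and a candidate is determined by its tight set. The next lemma is a standard active-set step; compare [13].

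**Lemma 4:** From a candidate that is not stationary, one can find a candidate with smaller $f$ using $O(1)$ queries and operations.

**Proof:** At a candidate, $\beta(x)=\sum_{i\in S}y_iv_i$ for a unique $y_S$, and $x$ is stationary exactly when $y_S\ge0$. Suppose $y_i<0$. Choose $d$ with $v_i\cdot d=1$ and $v_j\cdot d=0$ for the other $j\in S$. This is a feasible direction of strict descent. One query gives the feasible segment in that direction. Move to a minimizer of $f$ on this segment, which strictly lowers $f$.

Now repeat the following move, where $x$ is the current point and $S$ is its tight set.

- If $C$ is positive definite on $V_S$, move toward the minimizer of $f$ on $x+V_S$, until it is reached or a constraint blocks.
- Otherwise, symmetric elimination gives a nonzero $d\in V_S$ with $d\cdot Cd\le0$. Choose its sign so that $\beta(x)\cdot d\le0$, and move along $d$ until a constraint blocks.

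No move increases $f$, and each takes $O(1)$ queries. Each move reaches a candidate or enlarges the tight set, so at most $n+1$ moves are needed. ⊠

**Lemma 5:** There is an explicit set of $Z=O(m^k)$ *labels* with the following properties. Using $O(1)$ queries and operations, a label is either rejected or decoded to one candidate. Every candidate is the decoding of some label.

**Proof:** A label consists of a $k$-tuple from $\{0,1,\dots,N\}$, a sign, and a subset of $\{1,\dots,n\}$. Thus $Z=2^{n+1}(N+1)^k$.

To decode it, let $I$ be the set of nonzero entries of the tuple, and consider the face of $\mathcal X$ on which $I$ is tight. Reject if this face is empty. Otherwise use $n$ queries to find its lexicographically least or greatest point, according to the sign. This is a vertex. List its $n$ tight indices in increasing order, and let the subset in the label select a set $S$ from them. If $C$ is positive definite on $V_S$, compute the minimizer of $f$ subject to $w_i=0$ for $i\in S$. Return it if it is feasible and has tight set $S$. Reject in all other cases.

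Given a candidate with tight set $S$, take a vertex $u$ at which $S$ is tight. At least $\lceil n/2\rceil$ of the $n$ edge directions of the polytope at $u$ have the same lexicographic sign. As $\mathcal X$ is simple, they span a face defined by at most $k$ tight constraints. This face lies in $u$ plus the cone of those directions, so $u$ is its lexicographically least or greatest point. This supplies a label for the candidate. ⊠

The algorithm draws $r=\lceil\sqrt Z\rceil$ labels independently and uniformly. Among their decodings and the origin, it selects a candidate with least $f$. It then applies Lemma 4 until it reaches a stationary candidate, whose tight set determines a terminal node.

Let $\rho$ be the number of candidates with $f$ strictly below the selected value. There are at most $\rho$ applications of Lemma 4. Order all candidates by $f$, breaking ties arbitrarily. If $\rho\ge j$, none of the first $j$ candidates was drawn, and together they have at least $j$ labels. Hence
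$$E\rho\le\sum_{j=1}^{Z}(1-j/Z)^r\le \frac Z{r+1}\le\sqrt Z .$$
The expected number of queries is therefore $O(m^{k/2})$. By (T3), the expected cost is
$$O\big(K^{1+\delta}+m^{k/2+1+\delta}K^{-1/k}\big).$$
Take $K=m^{k(k+2)/(2k+2)}$, which lies between $m$ and $m^k$ and satisfies $K=m^{k/2+1}K^{-1/k}$. Since
$$\frac{k(k+2)}{2k+2}=\frac{k+1}2-\frac1{2k+2},$$
we obtain the bound of Theorem 2, after renaming $\delta$.

## 4. The General Case

We now prove both theorems by reduction to the special cases.

First put $\tilde x=L(x-x^0)$. The $n$ constraints selected by $L$ become $\tilde x\ge0$. The other $m$ become $\tilde A\tilde x\le\tilde a$, where $\tilde a\ge0$ is their slack at $x^0$. Define
$$\tilde\beta(\tilde x)=L^{-T}\beta(x^0+L^{-1}\tilde x).$$
For corresponding pairs of points,
$$(x'-x)\cdot(\beta(x)+\theta p)=(\tilde x'-\tilde x)\cdot(\tilde\beta(\tilde x)+\theta\tilde p).$$
So the outcomes of the two problems correspond. The new matrix $L^{-T}CL^{-1}$ is symmetric if $C$ is, and the change costs $O(m)$ operations. We may thus assume $x^0=0$, $a\ge0$ and $p>0$.

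Next replace $c_i$ by $c_i+\epsilon^i$ and $a_j$ by $a_j+\epsilon^{n+j}$, and append the last row
$$p\cdot x\le\epsilon^{-1}.$$
Let $D$ be the transpose of the enlarged constraint matrix. Assumptions (a) and (b) hold for $\epsilon>0$. The coefficient matrix of the equations does not depend on $\epsilon$. Every nonzero linear functional of their right-hand side is a nonzero Laurent polynomial in $\epsilon$. Hence (c) holds for all small $\epsilon>0$.

Run the algorithm of Section 2, or that of Section 3, with $\epsilon$ treated as in Section 6. It returns one complementary basis that is feasible for all small $\epsilon>0$. Its basic solution is linear in the right-hand side, and so has the form
$$\epsilon^{-1}\bar z+z^0+O(\epsilon).$$
Feasibility implies $\bar z\ge0$, and $z^0_i\ge0$ whenever $\bar z_i=0$. A ratio test therefore gives $\omega_0$ such that
$$z(\omega)=z^0+\omega\bar z\ge0\qquad\text{for all }\omega\ge\omega_0 .$$
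Only $O(m)$ operations are needed, since $x$ and the nonzero multipliers come from a system of order at most $2n$.

The vector $z(\omega)$ is the solution for the same basis with the unperturbed right-hand side $(c,a,\omega)$, so it is complementary. Let $x(\omega)$ be its $x$ part, and let $\tau(\omega)\ge0$ be the multiplier of the appended row. Then $x(\omega)$, with the other multipliers, solves (1) with $c+\tau(\omega)p$ in place of $c$. Thus $x(\omega)$ is stationary for $(\mathcal X,\beta_{\tau(\omega)})$.

If $\tau$ is nonbasic, $x(\omega_0)$ is stationary for $(\mathcal X,\beta)$. Otherwise the slack of the appended row is nonbasic, so $p\cdot x(\omega)=\omega$. Then $x(\omega)$ is nonconstant, and $(x(\omega),\tau(\omega))$ for $\omega\ge\omega_0$ is an outcome of the second kind. This proves Theorems 1 and 2. ⊠

**Corollary:** For fixed $n\ge2$, an exact Nash equilibrium of any $n\times m$ bimatrix game can be computed within the bound of Theorem 1. In particular, $4\times m$ games take $O(m\log m)$ operations.

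**Proof:** After a sign change and the addition of constants, the row player has a positive cost matrix $D$ and the column player has a positive payoff matrix $B$. With $e$ denoting a vector of ones, take $C=0$, $c=-e$, $A=B^T$, $a=e$ and $p=e$ in (2). Perturb $c$ and $a$ as above, apply Lemma 3, and set $\epsilon=0$. We obtain $x,\lambda\ge0$ with
$$D\lambda\ge e,\qquad x\cdot(D\lambda-e)=0,\qquad B^Tx\le e,\qquad\lambda\cdot(e-B^Tx)=0.$$
The first relation gives $\lambda\ne0$, and the last then gives $x\ne0$. Normalized to sum to one, $x$ and $\lambda$ are best responses to each other. ⊠

## 5. An Example

We show that no algorithm which traces Eaves's path piece by piece can improve on the exponent $k=\lfloor n/2\rfloor$.

For fixed $n$, Amenta and Ziegler [3] construct $n$-polytopes with at most $n+m$ facets whose image under a planar projection $x\mapsto(p\cdot x,c\cdot x)$ has $\Omega(m^k)$ vertices. Small perturbations do not decrease this number. So we may take the polytope to be simple and $p$ to be nonconstant on each of its edges. After changing the signs of $p$ and $c$ if necessary, at least a quarter of the polygon's vertices uniquely minimize $c\cdot x+\theta\,p\cdot x$ over the polygon for some $\theta>0$.

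Let $x^0$ minimize $p\cdot x$. Then $p$ is a positive combination of the inward normals at $x^0$, and the change of variables in Section 4 puts the problem in the required form. Take $C=0$, so that the stationary points of $\beta_\theta$ are the minimizers of $(c+\theta p)\cdot x$. Along Eaves's path, $\theta$ takes every value between its initial value and zero. The projected path therefore stays on the boundary of the polygon and visits all the vertices just described. One linear piece accounts for at most two of them, so there are $\Omega(m^k)$ pieces.

Nor can the exponent be improved by listing all stationary points. Let $n=2k$, take the product of $k$ regular $r$-gons centered at the origin, and put $\beta(x)=-x$. In each factor the center, the vertices and the midpoints of the sides are stationary. After a translation into the orthant, this is a problem with $m=kr$ rows and $(2r+1)^k=\Omega(m^k)$ stationary points.

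## 6. Appendix

We explain why the small parameters $\epsilon$ and $\eta$ cost only a constant factor. The method is the usual symbolic perturbation of geometric algorithms [11].

Call a number *shallow* if it is obtained from boundedly many input numbers by boundedly many arithmetic operations. Apart from bookkeeping that does not involve coordinates, the routines (T1)–(T3) need only the signs of shallow numbers. Their tests concern points, hyperplanes and simplices that are each determined by boundedly many of the given objects.

Our own steps have the same property. In Lemma 3, (T2) is applied afresh to input rows in every round. The new inequalities are appended to those of $U$, so each remains shallow. In Section 3, each candidate is recomputed from its tight set, and only boundedly many moves separate it from the next.

Treat the powers of $\epsilon$ and $\eta$ as input numbers. A shallow number is then a quotient of Laurent polynomials in $\epsilon$ and $\eta$ with $O(1)$ terms, whose exponents are integers of size $O(m)$. The sign of such a polynomial for $0<\eta\ll\epsilon\ll1$ is found by taking the terms with the lowest power of $\eta$, and among them the one with the lowest power of $\epsilon$. This takes $O(1)$ operations.

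Any finite sequence of these symbolic tests agrees with the actual tests for every sufficiently small $\epsilon>0$ and, given $\epsilon$, every sufficiently small $\eta>0$. The symbolic run therefore inherits the correctness and the operation bounds of Sections 2 and 3, and it returns a single basis valid for all small $\epsilon$. In Section 3 there are only finitely many sequences of $r$ labels, so one range of $\epsilon$ serves for all of them, and the bound on the expectation carries over as well.
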